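# A Short Proof of the Gavriel–Vinter Sufficient Conditions for Optimal Control Problems with Non-unique Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gavriel and Vinter gave a second order test for weak local optimality in control problems with $C^2$ data and endpoint equality constraints. It applies to an extremal in a finite dimensional family of equal cost extremals, whose processes and multipliers vary continuously and whose endpoints vary in a $C^1$ manner. The second variation need only be coercive on variations whose endpoints are orthogonal to the family. This note proves the theorem from one elementary linear estimate, Taylor's formula and the finite dimensional inverse function theorem. No controllability or rank condition is used, and the equal cost hypothesis turns out to be redundant. The Riccati form of the test is deduced under the strengthened Legendre condition. For nonlinear endpoint constraints, the second variation must include an endpoint term missing from the conference statement, as an example shows.

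## I. INTRODUCTION

A process computed from first order conditions is only a candidate for a minimizer. The classical way to certify it is to check that the second variation is coercive, but this test can succeed only at an isolated minimizer. It fails whenever a continuous symmetry moves the candidate without changing its cost, as time translation does in periodic control.

Gavriel and Vinter [1] announced a test for such situations, extending work on periodic problems by Speyer and collaborators [4]. They deferred the proofs. The theory is developed in Gavriel's thesis [2] and, through an abstract optimization framework, in [3]. These are the closest earlier works. Non-isolated minima in nonlinear programming had been studied by Bonnans and Ioffe [5].

The proof given here works directly with the difference between a competing process and a member of the family. This difference almost satisfies the constraints linearized at the *nominal* extremal, and a fixed quadratic penalty absorbs the error. Only one accessory problem therefore occurs. There is no need to transfer coercivity along the family, to describe tangent spaces of the admissible set, to construct admissible processes or to extract weak limits.

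The individual devices are classical. Penalizing a quadratic form that is positive on a subspace goes back at least to Hestenes [6]. Bounding the distance to a linear constraint set by a residual is the simplest case of Hoffman's error bound; see [7] for its use in control. Expansion of the Lagrangian with two norms is as in [8]. Selecting a member of a family by an orthogonality condition is familiar from stability theory [9]. What is offered here is their combination into a short, complete argument. I have not had access to the full texts of [2] and [3], so I make no line by line comparison with them and claim no priority for the weakened hypotheses.

The problem is

$$
(P)\quad\begin{cases}
\min\ J(x,u)=\displaystyle\int_0^T L(x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([0,T];\mathbb R^n)\text{ and measurable }u:[0,T]\to\mathbb R^l\\
\text{such that } \dot x=f(x,u)\ \text{a.e.},\quad m(x(0),x(T))=0,
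\end{cases}
$$

where $L$, $f$ and $m:\mathbb R^{2n}\to\mathbb R^d$ are of class $C^2$. Write

$$z=(x,u),\qquad e(x)=(x(0),x(T)),\qquad H(z,p)=p^Tf(z)+L(z).$$

A process $z$ is *admissible* if it satisfies the constraints. An admissible process with bounded control is an *extremal*, with multipliers $p\in W^{1,1}$ and $\lambda\in\mathbb R^d$, if

$$H_z(z,p)=(-\dot p^T,0)\ \text{ a.e.},\qquad (-p(0),p(T))=m'(e(x))^T\lambda. \tag{1}$$

Fix an extremal $\bar z=(\bar x,\bar u)$ with multipliers $\bar p,\bar\lambda$. Evaluating along it, put

$$A=f_x,\quad B=f_u,\quad \begin{bmatrix}Q&D\\ D^T&R\end{bmatrix}=H_{zz},\quad M=m',\quad C=(\bar\lambda^Tm)''.$$

Variations $w=(y,v)$ belong to $X=W^{1,1}\times L^\infty$, which is given the norm

$$\|w\|=\|y\|_{L^\infty}+\|v\|_{L^2}.$$

Completeness will not be needed. The second variation is the bounded quadratic form

$$J_A(w)=\frac12\int_0^T\big(y^TQy+2y^TDv+v^TRv\big)\,dt+\frac12\,e(y)^TC\,e(y). \tag{2}$$

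The accessory problem is to minimize $J_A$ subject to

$$\dot y=Ay+Bv\ \text{ a.e.},\qquad Me(y)=0. \tag{3}$$

The last term of (2) is absent from the formula printed in [1]. It vanishes when $m$ is affine, as in the periodic problems and the example of [1]. More generally, the printed theorem follows from Theorem 1 below whenever $C$ is positive semidefinite on $\ker M$. For arbitrary nonlinear $m$ the term must be included: Section III shows that the theorem is false without it.

## II. MAIN RESULTS

Let $\mathcal O\subset\mathbb R^k$ be an open ball centered at the origin. Let $z^\alpha=(x^\alpha,u^\alpha)$, $\alpha\in\mathcal O$, be extremals with multipliers $p^\alpha,\lambda^\alpha$, such that $(z^0,p^0,\lambda^0)=(\bar z,\bar p,\bar\lambda)$.

**Hypotheses.**

- **(H1)** $\alpha\mapsto z^\alpha$ is continuous into $L^\infty\times L^\infty$.
- **(H2)** $\alpha\mapsto e(x^\alpha)$ is of class $C^1$.
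- **(H3)** $\alpha\mapsto(p^\alpha,\lambda^\alpha)$ is continuous into $L^\infty\times\mathbb R^d$.
- **(H4)** $R(t)\ge\epsilon I$ a.e., for some $\epsilon>0$.

Hypothesis (H4) is used only in the alternative test. The fifth hypothesis listed in [1], controllability of $(A,B)$, is not used. Define the $2n\times k$ matrix

$$\Gamma=\frac{d}{d\alpha}e(x^\alpha)\Big|_{\alpha=0},$$

which may have any rank.

**Theorem 1.** *Assume (H1)–(H3), and that $J(z^\alpha)=J(\bar z)$ for all $\alpha\in\mathcal O$. Suppose that, for some $\gamma>0$,*

$$J_A(w)\ge\gamma\big(|y(0)|^2+\|v\|_{L^2}^2\big)\quad\text{for all }w\in X\text{ satisfying (3) and }\Gamma^Te(y)=0. \tag{4}$$

*Then there are $\delta,c_0>0$ such that every admissible $z$ with $\|x-\bar x\|_{L^\infty}\le\delta$ and $\|u-\bar u\|_{L^\infty}\le\delta$ satisfies*

$$J(z)-J(\bar z)\ \ge\ c_0\|z-z^\alpha\|^2\ \ge\ 0$$

*for some $\alpha\in\mathcal O$.*

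The proof begins by extending (4) to all of $X$. The failure of $w$ to satisfy the constraints in (4) is measured by

$$r(w)=\|\dot y-Ay-Bv\|_{L^1}+|Me(y)|+|\Gamma^Te(y)|.$$

**Lemma.** *If (4) holds, there are $c,K>0$ such that*

$$J_A(w)\ge c\|w\|^2-K\,r(w)^2\qquad\text{for all }w\in X.$$

*Proof.* The constants in $O(\cdot)$ are independent of $w$. Variation of constants gives

$$\|y\|_{L^\infty}=O\big(|y(0)|+\|v\|_{L^2}+\|\dot y-Ay-Bv\|_{L^1}\big). \tag{5}$$

Hence (4) implies $J_A\ge\gamma_0\|\cdot\|^2$ on $N=\{r=0\}$, for some $\gamma_0>0$.

Let $S\subset X$ be the space of solutions of $\dot y=Ay+Bv$, and for $w\in X$ put $Fw=(Me(y),\Gamma^Te(y))$. Choosing preimages of a basis of $F(S)$ gives a linear map $G:F(S)\to S$ with $FG=\mathrm{id}$. It is bounded because its domain is finite dimensional.

Given $w=(y,v)\in X$, let $w_1\in S$ have initial state $y(0)$ and control $v$. By (5), $\|w-w_1\|=O(r(w))$, and so $|Fw_1|=O(r(w))$. Thus

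$$w_0:=w_1-GFw_1\in N,\qquad \|w-w_0\|=O(r(w)).$$

Since $J_A$ is a bounded quadratic form, replacing $w_0$ by $w$ in $J_A(w_0)\ge\gamma_0\|w_0\|^2$ gives

$$J_A(w)\ge\gamma_0\|w\|^2-O\big(\|w\|\,r(w)+r(w)^2\big).$$

Young's inequality yields the claim with $c=\gamma_0/2$. ∎

*Proof of Theorem 1.*

*Step 1: comparison with any nearby member of the family.* Take an admissible $z$ near $\bar z$, take $\alpha\in\mathcal O$, and set $w=(y,v)=z-z^\alpha$. The symbol $o(\cdot)$ refers to the limit

$$\sigma:=\|z-\bar z\|_{L^\infty}+|\alpha|\to0.$$

By (H1) and (H3), the segment from $z^\alpha$ to $z$ converges uniformly to $\bar z$, and $(p^\alpha,\lambda^\alpha)$ converges uniformly to $(\bar p,\bar\lambda)$. The first and second derivatives of the data are uniformly continuous on bounded sets. Along the segment they therefore differ from their nominal values by $o(1)$, uniformly for almost all $t$.

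Both processes are admissible, so $\dot y=f(z)-f(z^\alpha)$ and $m(e(x))-m(e(x^\alpha))=0$. The mean value inequality gives

$$r(w)=|\Gamma^Te(y)|+o(\|w\|). \tag{6}$$

Next,

$$L(z)-L(z^\alpha)=H(z,p^\alpha)-H(z^\alpha,p^\alpha)-(p^\alpha)^T\dot y.$$

Integrate the last term by parts, use (1) for $z^\alpha$, and add the zero quantity $(\lambda^\alpha)^T[m(e(x))-m(e(x^\alpha))]$. The result is

$$
\begin{aligned}
J(z)-J(z^\alpha)
&=\int_0^T\big[H(z,p^\alpha)-H(z^\alpha,p^\alpha)-H_z(z^\alpha,p^\alpha)w\big]\,dt\\
&\quad+(\lambda^\alpha)^T\big[m(e(x))-m(e(x^\alpha))-m'(e(x^\alpha))e(y)\big]\\
&=J_A(w)+o(\|w\|^2),
\end{aligned}\tag{7}
$$

where the last equality is Taylor's formula applied to the two brackets. By (6), (7) and the Lemma, for all sufficiently small $\sigma$,

$$J(z)-J(z^\alpha)\ \ge\ \frac c2\,\|z-z^\alpha\|^2-2K\,\big|\Gamma^Te(x-x^\alpha)\big|^2. \tag{8}$$

*Step 2: choice of the member.* Let $V=\operatorname{range}\Gamma^T=(\ker\Gamma)^\perp$. The $C^1$ map

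$$g:V\cap\mathcal O\to V,\qquad g(\alpha)=\Gamma^Te(x^\alpha-\bar x),$$

vanishes at $0$, and its derivative there, $\Gamma^T\Gamma|_V$, is invertible. By the inverse function theorem, for $z$ near $\bar z$ the equation

$$g(\alpha)=\Gamma^Te(x-\bar x)$$

has a solution $\alpha$ that tends to $0$ with $\|z-\bar z\|_{L^\infty}$. (If $V=\{0\}$, take $\alpha=0$.) For small $\delta$, inequality (8) applies to this $\alpha$, and its last term is zero. Since $J(z^\alpha)=J(\bar z)$, the theorem follows with $c_0=c/2$. ∎

**Remark.** *The equal cost hypothesis can be deleted.* It was not used to derive (8). For $\alpha,\beta$ in a small ball about $0$, apply (8) with $z=z^\beta$, and then exchange $\alpha$ and $\beta$. By (H2),

$$|J(z^\beta)-J(z^\alpha)|\le2K|\Gamma^Te(x^\beta-x^\alpha)|^2=O(|\beta-\alpha|^2).$$

Thus $\alpha\mapsto J(z^\alpha)$ has zero derivative and is constant on that ball, which is all that Step 2 needs.

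The second theorem of [1] replaces (4) by conditions that can be checked numerically. Under (H4), consider the Hamiltonian system

$$\dot y=Ay+Bv,\qquad -\dot q=A^Tq+Qy+Dv,\qquad v=-R^{-1}(D^Ty+B^Tq). \tag{9}$$

Let $\Phi_{ij}$ be the $n\times n$ blocks of the transition matrix taking $(y(T),q(T))$ to $(y(0),q(0))$. If $\Phi_{12}$ is invertible, then for every $\zeta\in\mathbb R^{2n}$ the system has exactly one solution with $e(y)=\zeta$. Solving for $q(T)$ and then $q(0)$ gives

$$(q(0),-q(T))=W\zeta,\qquad
W=\begin{bmatrix}\Phi_{22}\Phi_{12}^{-1}&\Phi_{21}-\Phi_{22}\Phi_{12}^{-1}\Phi_{11}\\ -\Phi_{12}^{-1}&\Phi_{12}^{-1}\Phi_{11}\end{bmatrix}. \tag{10}$$

The associated Riccati equation is

$$\dot P+PA+A^TP+Q-(B^TP+D^T)^TR^{-1}(B^TP+D^T)=0,\qquad P=P^T. \tag{11}$$

**Theorem 2 (Alternative test).** *Assume (H1)–(H4), and that*

- *(I) $\det\Phi_{12}\ne0$;*
- *(II) equation (11) has an absolutely continuous solution on $[0,T]$;*
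- *(III) $\zeta^T(W+C)\zeta>0$ for every non-zero $\zeta$ with $M\zeta=0$ and $\Gamma^T\zeta=0$.*

*Then (4) holds, and so does the conclusion of Theorem 1.*

In the notation of [1], $\zeta=Z\xi$, where the columns of $Z$ form a basis of $\ker M$. The proof is the classical completion of squares.

*Proof.* Take $w=(y,v)\in N$ and put $\zeta=e(y)$. Let $w_*=(y_*,v_*)$, with costate $q$, solve (9) with $e(y_*)=\zeta$. Then $\|w_*\|=O(|\zeta|)$, and $w_0=(y_0,v_0):=w-w_*$ lies in $S$ and has $e(y_0)=0$.

For any $w_1=(y_1,v_1)\in S$, system (9) gives $\frac d{dt}(q^Ty_1)=-w_1^TH_{zz}w_*$. By (10),

$$\int_0^Tw_1^TH_{zz}w_*\,dt=e(y_1)^TW\zeta.$$

This equals $\zeta^TW\zeta$ for $w_1=w_*$, and vanishes for $w_1=w_0$.

Put $E=R^{-1}(B^TP+D^T)$ and $s=v_0+Ey_0$. By (11),

$$w_0^TH_{zz}w_0+\frac d{dt}\big(y_0^TPy_0\big)=s^TRs.$$

Also $\dot y_0=(A-BE)y_0+Bs$ and $y_0(0)=0$, so $\|w_0\|=O(\|s\|_{L^2})$. Using (III) and (H4), we obtain constants $c_1,c_2>0$, independent of $w$, with

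$$2J_A(w)=\zeta^T(W+C)\zeta+\int_0^Ts^TRs\,dt\ \ge\ c_1\big(|\zeta|^2+\|s\|_{L^2}^2\big)\ \ge\ c_2\|w\|^2.$$

This implies (4). Theorem 1 and the Remark complete the proof. ∎

## III. EXAMPLE

The following problem illustrates the test and shows why the endpoint term in (2) is needed. For $\kappa\in\mathbb R$, consider

$$
(P_\kappa)\quad\begin{cases}
\min\ \displaystyle\int_0^1\Big(u_1+\tfrac12\big(x_1^2+u_1^2+u_2^2\big)\Big)dt\\
\dot x_1=u_1,\quad \dot x_2=u_2,\\
x_1(1)-x_1(0)+\kappa\,x_1(0)^2=0.
\end{cases}
$$

Adding a constant to $x_2$ preserves admissibility and cost, so no minimizer is isolated.

### A. Necessary Conditions

The processes $x^\alpha\equiv(0,\alpha)$, $u^\alpha\equiv0$ have zero cost and satisfy (1) with $p^\alpha\equiv(-1,0)$ and $\lambda^\alpha=-1$. At $\bar z=z^0$,

$$A=D=0,\qquad B=R=I,\qquad Q=\operatorname{diag}(1,0),$$

$$M=(-1,0,1,0),\qquad \Gamma=(0,1,0,1)^T,\qquad C=\operatorname{diag}(-2\kappa,0,0,0).$$

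Hypotheses (H1)–(H4) hold, and $(A,B)$ is controllable.

### B. Second Order Sufficient Conditions

Here $\Phi_{12}=\operatorname{diag}(\sinh1,1)$, and $P\equiv\operatorname{diag}(1,0)$ solves (11). The vectors in (III) are $\zeta=(a,b,a,-b)$. The corresponding solution of (9) is

$$y(t)=\big(a\varphi(t),\,b(1-2t)\big),\qquad q=-\dot y,\qquad \varphi(t)=\frac{\cosh(t-\frac12)}{\cosh\frac12}.$$

Therefore

$$\zeta^T(W+C)\zeta=2\big(\tanh\tfrac12-\kappa\big)a^2+4b^2.$$

By Theorem 2, $\bar z$ is a weak local minimizer when $\kappa<\tanh\frac12$.

The threshold is sharp. The processes given by $x_1(t)=\theta\varphi(t)-\kappa\theta^2t$, $x_2=0$ and $u=\dot x$ are admissible and converge uniformly to $\bar z$ as $\theta\to0$. Their cost is

$$\big(\tanh\tfrac12-\kappa\big)\theta^2+O(|\theta|^3),$$

so $\bar z$ is not a local minimizer when $\kappa>\tanh\frac12$.

If $C$ is omitted from (2), condition (4) no longer depends on $\kappa$. It then holds for every $\kappa$, because it holds for $\kappa=0$. The test without the endpoint term would thus wrongly certify $\bar z$ for $\kappa=1$.

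## IV. CONCLUSION AND FUTURE WORK

### A. Conclusion

The Gavriel–Vinter theorem, with the full second variation (2), reduces to inequality (8). Under (H1)–(H3) and (4), this inequality compares every nearby admissible process with every nearby member of the family. Choosing the member that cancels the penalty gives local optimality with quadratic growth. Comparing two members shows that the cost is constant on the family near $\bar z$.

### B. Future Work

Infinite dimensional families are proposed for study in [1]. Step 1 does not use the dimension of the parameter, but an orthogonality condition on endpoints can remove only finitely many degenerate directions. Treating infinitely many would require a condition on the whole process, together with substitutes for the bounded right inverse in the Lemma and for the local inversion in Step 2.
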